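# Consistency of Common-Indices Particle Filters. A Short Proof under a Moment Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a Partially Observable Markov Decision Process whose belief state is approximated by a Particle Filter. Coquelin, Deguest and Munos (2008) estimate the belief at a perturbed policy parameter by keeping the nominal selection indices and correcting with likelihood ratios. They deduce almost sure consistency from the convergence theory of Feynman-Kac models. We give a short, self-contained proof based on one convexity inequality. We assume a bounded observation density, a well-defined belief feature and likelihood ratio, and unbiased resampling with conditionally independent indices. Convergence then holds in probability. It holds almost surely if the centered feature times the ratio has a moment of order p > 2. Separate arguments show that p = 2 suffices and that the condition cannot simply be dropped. Under continuity and a locally uniform moment condition, we also treat filters that choose their own actions.

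**Key-words:** Partially Observable Markov Decision Processes, particle filtering, sensitivity analysis, strong law of large numbers

## 1 Introduction

A Partially Observable Markov Decision Process (POMDP) has states in a space $X$, observations in $Y$ and actions in $A$. The **state process** and the **observation process** are generated by

$$X_1=F_\mu(U_0),\qquad X_{t+1}=F(X_t,A_t,U_t),\qquad Y_t=G(X_t,V_t),$$

where the $U_t$ and $V_t$ are independent, with law $\nu$ on a space $U$. Given $X_t=x$, the observation has density $g(x,\cdot)$. As in (Coquelin et al., 2008), $g$ takes values in $[0,1]$. Any finite bound would do, because constant factors cancel. All functions are measurable and may depend on time.

The **belief state** $b_t$ is the law of $X_t$ given $Y_{1:t}$. For a feature $f:X\to\mathbb R^K$, a **policy** with parameter $\theta$ chooses $A_t=\pi_\theta(b_t(f))$. We write $b_{t,\theta}$ for the resulting belief. In practice it is replaced by the output of a **Particle Filter** (PF).

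Resampling makes this output discontinuous in $\theta$, which spoils finite-difference estimates of the policy gradient. The remedy of Coquelin et al. (2008) is to run the filter at $\theta'$ with the selection indices drawn at $\theta$, and to weight its particles by likelihood ratios. Their main result, their Proposition 2, says that this estimate converges almost surely to $b_{t,\theta'}(f)$ for $\theta'$ near $\theta$. They prove it by reduction to known limit theorems, to which they also refer for the conditions on $f$.

Our purpose is to prove this result directly, with explicit conditions. Section 2 recalls the estimator, and Section 3.1 reviews the existing proofs. Section 3.2 states the result and the idea of the new proof. **Appendix A contains the whole proof.** It needs only Jensen's and Markov's inequalities, dominated convergence and the Borel-Cantelli lemma. Section 3.3 adds two complements that this proof does not use, and Section 4 checks the conditions on an example.

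## 2 Particle Filters (PF)

We fix the noise $\omega=(U_s,V_s)_s$ of the controlled system. From now on, probabilities refer to the random draws of the filter.

### 2.1 Belief states as integrals over the noise

Call $\zeta=(a_{1:t-1},y_{1:t})$ an **input** and $\xi=(u_0,\dots,u_{t-1})\in U^t$ a **string**. Together they determine a path, $x_1^\zeta=F_\mu(u_0)$ and $x_{s+1}^\zeta=F(x_s^\zeta,a_s,u_s)$, and its likelihood:

$$g_s^\zeta(\xi)=g(x_s^\zeta(\xi),y_s),\qquad \Lambda_t^\zeta=g_1^\zeta\cdots g_t^\zeta .$$

Here $x_s^\zeta$ and $g_s^\zeta$ depend only on the first $s$ entries of $\xi$. Let $\zeta_t(\theta)$ be the input produced along $\omega$ by $\pi_\theta$ acting on the exact belief. We write $\Lambda$ for the likelihood at $\zeta_t(\theta)$, and $\Lambda'$ and $x'$ for the likelihood and final state at $\zeta_t(\theta')$. Bayes' formula reads

$$b_{t,\theta'}(f)=\frac{\int \Lambda' f(x')\,d\nu^t}{\int \Lambda'\,d\nu^t}. \tag{1}$$

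We assume that this target and the likelihood ratio make sense:

$$\int\Lambda'\,d\nu^t>0,\qquad \int\Lambda'|f(x')|\,d\nu^t<\infty,\qquad \Lambda'=0\ \text{ a.e. on }\{\Lambda=0\}. \tag{2}$$

The first and last conditions are automatic if $g>0$. All three are implicit in the original proof. We put $L=\Lambda'/\Lambda$, with $L=0$ where $\Lambda=0$.

### 2.2 The common-indices estimator

Two filters that share their random numbers and their selection indices carry the same strings. One population therefore describes both.

> **Algorithm 1** Bootstrap filter on strings, with input $\zeta=\zeta_t(\theta)$
>
> Start from $N$ empty strings $\xi_0^i$. For $s=1$ to $t$:
>
> - **Transition:** Set $\tilde\xi_s^j=(\xi_{s-1}^j,u_{s-1}^j)$, with fresh independent $u_{s-1}^j\sim\nu$.
> - **Selection:** Set $\bar g_s=\frac1N\sum_j g_s^\zeta(\tilde\xi_s^j)$ and $w_s^j=g_s^\zeta(\tilde\xi_s^j)/(N\bar g_s)$, or $w_s^j=1/N$ if $\bar g_s=0$. Draw indices $k_s^{1:N}$ and set $\xi_s^i=\tilde\xi_s^{k_s^i}$.

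We assume that, given the past, the indices $k_s^{1:N}$ are independent and select $j$ on average $Nw_s^j$ times. This covers multinomial, stratified and residual resampling, but not systematic resampling.

The estimator of Coquelin et al. (2008, equation (3)) is

$$b^N_{t,\theta'}(f)=\frac{\sum_i l^i f(x'(\xi_t^i))}{\sum_i l^i},\qquad l^i=L(\xi_t^i). \tag{3}$$

If the denominator vanishes, we count the error as infinite. Unless stated otherwise, the runs for different $N$ may have any joint law.

## 3 A convexity approach

### 3.1 Earlier proofs

Coquelin et al. (2008) change measure from $\theta'$ to $\theta$. They then apply a law of large numbers for PFs (Del Moral & Miclo, 2000; Del Moral, 2004; Douc & Moulines, 2008) to the two test functions $Lf(x')$ and $L$. The work lies in that law.

Its usual proof for bounded test functions (Crisan & Doucet, 2002; Chopin & Papaspiliopoulos, 2020) splits the error at each step into an inherited part and a sampling part. It bounds a fourth moment of the sampling part and controls a random normalization. Tan et al. (2024, Section S4) follow Chopin and Papaspiliopoulos for a filter resampled at another parameter, which is the closest later result we know.

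Other proofs combine Hoeffding's inequality with an estimate for ratios at every step (Douc et al., 2005; Douc et al., 2011), or apply martingale inequalities to a telescoping sum of errors (Del Moral, 2004). Unbounded test functions are treated with limit theorems for triangular arrays (Douc & Moulines, 2008; Rohrbach & Jack, 2022) or with a modified algorithm (Hu et al., 2008).

### 3.2 Consistency from one inequality

As in the original proof, the inputs are here $\zeta_t(\theta)$ and $\zeta_t(\theta')$, which do not depend on $N$.

**Proposition 1 (Consistency).** *Assume (2) and the resampling rule of Section 2.2. Let $Z=L\,|f(x')-b_{t,\theta'}(f)|$. As $N\to\infty$:*

1. *$b^N_{t,\theta'}(f)\to b_{t,\theta'}(f)$ in probability.*
2. *The convergence is almost sure if, for some $p>2$,*
$$\int\Lambda Z^p\,d\nu^t<\infty. \tag{4}$$
3. *If $Z$ is bounded, the probability of an error larger than a given $\varepsilon>0$ is exponentially small in $N$.*

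The proof is in Appendix A. The original statement follows on any neighborhood of $\theta$ where its two test functions are bounded, or merely have a moment of order $p>2$ under $\Lambda\,d\nu^t$. No other closeness of $\theta'$ to $\theta$ is needed. For instance, every $\theta'$ is allowed if $f$ is bounded and $\inf_x g(x,y)>0$ for each $y$.

The idea is as follows. For scalar $f$, the estimate (3) is below $b_{t,\theta'}(f)+\varepsilon$ as soon as the single sum

$$\Gamma(H)=\bar g_1\cdots\bar g_t\sum_i H(\xi_t^i),\qquad H=L\,\big(f(x')-b_{t,\theta'}(f)-\varepsilon\big),$$

is negative. This sum has a negative mean, so it is enough to prove a one-sided Chernoff bound. Let $\psi(x)=e^x-1$, and let $\psi_r$ be its $r$-th iterate. **Each step of the filter costs one application of $\psi$**: for every $h$ bounded above,

$$\mathbb E\,e^{\Gamma(h)}\le\exp\Big(N\int\Lambda\,\psi_{2t}(h)\,d\nu^t\Big).$$

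Since $\psi_{2t}(x)\sim x$ at $0$, the exponent is negative when $h$ is a small multiple of a truncation of $H$.

Thus there is no error decomposition, no moment expansion, no estimate for ratios and no imported concentration or limit theorem. We never have to show that the nominal filter, or the denominator of (3), converges. The three parts of Proposition 1 differ only in the truncation level.

Several ingredients are classical. The measure $\Gamma/N$ and its unbiasedness are due to Del Moral (see Del Moral, 2004). The multipliers of Appendix A are a variant of those used by Chan and Lai (2013). The convexity step comes from the method of Chernoff (1952) and Hoeffding (1963). The function $\psi_r$ is the cumulant generating function of generation $r$ of a critical Poisson branching process (Harris, 1963). Our contribution is the displayed inequality and the proof built on it, which we have not seen elsewhere. Its constants deteriorate quickly with $t$, and we claim no uniformity in time.

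### 3.3 Two complements

We first ask how weak the conditions on $f$ can be. For independent identically distributed samples, redrawn for each $N$, the threshold is the second moment (Hsu & Robbins, 1947; Erdős, 1949). Rohrbach and Jack (2022) give a particle algorithm that converges in probability but not almost surely.

**Proposition 2 (The moment condition).** *In the setting of Proposition 1:*

1. *Condition (4) with $p=2$ suffices for almost sure convergence.*
2. *Suppose the runs for different $N$ are independent. If $h\ge0$ and $\int\Lambda h^2d\nu^t=\infty$, then $\limsup_N N^{-1}\max_i h(\xi_t^i)=\infty$ almost surely.*
3. *There is a smooth model, with $g>0$ and $f$ bounded, in which (3) computed from independent runs is not almost surely consistent for some $\theta'$ arbitrarily close to $\theta$.*

The proof is in Appendix B. By part 2, with independent runs, the particle averages of $L$ and $L|f(x')|$ cannot both have finite almost sure limits unless (4) holds with $p=2$. By part 3, shrinking the neighborhood cannot replace a moment condition.

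Next, in Algorithm 3 of Coquelin et al. (2008), the actions are computed from the estimates: $a_s=\pi_\theta(b^N_{s,\theta}(f))$ and $a'_s=\pi_{\theta'}(b^N_{s,\theta'}(f))$. Algorithm 1 and formula (3) are then evaluated at random inputs $\zeta^N_t(\theta)$ and $\zeta^N_t(\theta')$, generated along $\omega$. We call this the **feedback version**.

Let $X$, $A$, $Y$ be separable metric spaces. Let $B_t$ be the open ball of radius $\rho>0$ around $\zeta_t(\theta)$ in the maximum metric, and set

$$Q_t=\prod_{s\le t}\ \inf_{\zeta\in B_s}g_s^\zeta,\qquad D_t=\sup_{\zeta\in B_t}\Lambda_t^\zeta\,\big(1+|f(x_t^\zeta)|\big).$$

**Proposition 3 (Feedback).** *Use the resampling rule of Section 2.2. Assume that $F(\cdot,\cdot,u)$, $G(\cdot,v)$, $g$, $f$ and $(\theta,m)\mapsto\pi_\theta(m)$ are continuous. Assume that, for some $\rho>0$, some $p>2$ and all $t\le n$,*

$$Q_t>0,\qquad D_t<\infty,\qquad \int Q_t\,(D_t/Q_t)^p\,d\nu^t<\infty. \tag{5}$$

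*Then $\theta$ has a neighborhood such that, for each $\theta'$ in it and each $t\le n$, $b^N_{t,\theta'}(f)\to b_{t,\theta'}(f)$ almost surely, with or without feedback.*

The proof is in Appendix C.

## 4 Example

Consider the robot of Coquelin et al. (2008, Section 4). Its position in $\mathbb R^2$ follows $x_{s+1}=x_s+d\,a_s+u_s$, with Gaussian noise and $|a_s|\le1$. The feature is $f(x)=x$, and up to a constant factor

$$g(x,y)=\exp\big(-(y-|x|^2)^2/(2\sigma_y^2)\big).$$

The feature is unbounded, and in general so is $L$. Theorems for bounded test functions therefore do not apply.

Fix an input $\zeta_0$ and put $r_s=|x_s^{\zeta_0}(\xi)|$. For $\zeta$ in a ball around $\zeta_0$, the difference $x_s^\zeta-x_s^{\zeta_0}$ is bounded uniformly in $\xi$. Hence $\log g_s^\zeta=-r_s^4/(2\sigma_y^2)+O(1+r_s^3)$ uniformly on the ball, and

$$Q_t\,(D_t/Q_t)^p=\exp\sum_{s\le t}\Big(-\frac{r_s^4}{2\sigma_y^2}+O(1+r_s^3)\Big)$$

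is bounded, for every $p$ and $\rho$. So Proposition 1 gives almost sure convergence for any two fixed inputs, and Proposition 3 applies to any continuous policy. It does not apply to the particular policy of their experiment, which normalizes the belief mean and is discontinuous at $0$.

## A Proof of Proposition 1

We use only one property of the weights. They are determined by the past and satisfy

$$Nw_s^j\ge q_s(\tilde\xi_s^j) \tag{6}$$

for some deterministic functions $q_s:U^s\to[0,1]$. Give each string a multiplier in $[0,1]$, defined by $c_0^i=1$ and

$$c_s^i=c_{s-1}^k\,\frac{q_s(\tilde\xi_s^k)}{Nw_s^k},\qquad k=k_s^i .$$

For $H:U^t\to\mathbb R$, let

$$\Gamma(H)=\sum_i c_t^i\,H(\xi_t^i),\qquad \gamma(H)=\int q_1\cdots q_t\,H\,d\nu^t .$$

In Algorithm 1 we may take $q_s=g_s^\zeta$, because $\bar g_s\le1$. Then $c_t^i=\bar g_1\cdots\bar g_t$ and $d\gamma=\Lambda\,d\nu^t$.

**Lemma 1.** *If $H\ge0$, then $\mathbb E\,\Gamma(H)=N\gamma(H)$. If $H$ is bounded above, then $\mathbb E\,e^{\Gamma(H)}\le e^{N\gamma(\psi_{2t}(H))}$.*

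*Proof.* Number the transitions and selections $r=1,\dots,2t$. Let $\Gamma_r(h)=\sum_i c^ih(\xi^i)$ be the weighted sum after step $r$, where a transition leaves the multipliers unchanged. Given the past, the $N$ pairs $(c^i,\xi^i)$ produced by step $r$ are independent. For $h$ bounded or nonnegative,

$$\mathbb E[\Gamma_r(h)\mid\text{past}]=\Gamma_{r-1}(K_rh). \tag{7}$$

For a transition, $K_rh=\int h(\cdot,u)\,\nu(du)$. For the selection at time $s$, $K_rh=q_sh$. Indeed, the mean number of copies $Nw_s^j$ cancels the denominator of the multiplier, and $w_s^j=0$ forces $q_s(\tilde\xi_s^j)=0$.

Let $\gamma_0$ be the unit mass at the empty string, and let $\gamma_r(h)=\gamma_{r-1}(K_rh)$. Then $\Gamma_0=N\gamma_0$ and $\gamma_{2t}=\gamma$, so (7) gives the first claim.

We prove $\mathbb E\,e^{\Gamma_r(H)}\le e^{N\gamma_r(\psi_r(H))}$ by induction on $r$. For $r=0$ it is an equality. For $c\in[0,1]$, convexity gives $e^{cx}\le1+c\,\psi(x)$. By independence, $1+x\le e^x$ and (7),

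$$\mathbb E[e^{\Gamma_r(H)}\mid\text{past}]\le\prod_i\Big(1+\mathbb E[c^i\psi(H(\xi^i))\mid\text{past}]\Big)\le e^{\Gamma_{r-1}(K_r\psi(H))}.$$

The function $K_r\psi(H)$ is bounded, so the induction hypothesis gives

$$\log\mathbb E\,e^{\Gamma_r(H)}\le N\gamma_{r-1}\big(\psi_{r-1}(K_r\psi(H))\big)\le N\gamma_{r-1}\big(K_r\psi_r(H)\big)=N\gamma_r(\psi_r(H)).$$

The second inequality is Jensen's: the kernel $K_r$ has mass at most $1$, and $\psi_{r-1}$ is convex and vanishes at $0$. ∎

**Lemma 2.** *Let $H$ be $\gamma$-integrable with $\gamma(H)<0$. Then $\mathbb P(\Gamma(H)\ge0)\to0$. These probabilities are summable in $N$ if $\gamma((H^+)^p)<\infty$ for some $p>2$. They are exponentially small if $H$ is bounded above.*

*Proof.* Write $\gamma(H)=-3\delta$ and $\Psi=\psi_{2t}$. The function $\Psi$ is increasing and convex, with $\Psi(0)=0$ and $\Psi'(0)=1$. In particular $|\Psi(x)|\le\Psi'(1)|x|$ for $x\le1$. By dominated convergence, $M\gamma\big(\Psi((H\wedge M)/M)\big)\le-2\delta$ for all $M\ge M_0$, where $M_0$ does not depend on $N$. For such $M$, Markov's inequality and Lemma 1 give

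$$\mathbb P\big(\Gamma(H\wedge M)\ge-\delta N\big)\le e^{\delta N/M}\,\mathbb E\,e^{\Gamma(H\wedge M)/M}\le e^{-\delta N/M}.$$

Since $H=H\wedge M+(H-M)^+$,

$$\mathbb P(\Gamma(H)\ge0)\le e^{-\delta N/M}+\mathbb P\big(\Gamma((H-M)^+)\ge\delta N\big)\le e^{-\delta N/M}+\frac{\gamma((H-M)^+)}{\delta}. \tag{8}$$

For the first claim, take $M=\sqrt N$. For the second, take $M=N^\alpha$ with $\frac1{p-1}<\alpha<1$, and use $(H-M)^+\le(H^+)^pM^{1-p}$. For the third, fix $M\ge\max(M_0,\sup H)$. ∎

*Proof of Proposition 1.* Working with each coordinate, we may assume that $f$ is scalar. Put $b=b_{t,\theta'}(f)$ and $H=L\,(f(x')-b-\varepsilon)$, so that $H^+\le Z$. By (1) and (2), $H$ is $\gamma$-integrable and

$$\gamma(H)=-\varepsilon\int\Lambda'\,d\nu^t<0 .$$

Moreover,

$$\Gamma(H)=\bar g_1\cdots\bar g_t\sum_i l^i\big(f(x'(\xi_t^i))-b-\varepsilon\big).$$

If this is negative, then $\sum_i l^i>0$ and $b^N_{t,\theta'}(f)<b+\varepsilon$. Apply Lemma 2 to $H$, and again with $-f$ in place of $f$. This gives parts 1 and 3. The Borel-Cantelli lemma, applied for $\varepsilon=1,\frac12,\frac13,\dots$, gives part 2. ∎

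## B Proof of Proposition 2

*Part 1.* It suffices to extend the summability in Lemma 2 to the case $V=\gamma((H^+)^2)<\infty$. Take $M=\sqrt N$ in the first inequality of (8). The exponential term is summable.

For $N^{-1/2}\le\tau\le1$, put $S_\tau=\Gamma(\mathbf 1_{H>\tau N})$ and $m_\tau=N\gamma(H>\tau N)$. Markov's inequality gives $m_\tau\le V$. By Lemma 1,

$$\mathbb E\,S_\tau^5\le120\,(\mathbb E\,e^{S_\tau}-1)\le120\,(e^{\Psi(1)m_\tau}-1)\le C\,m_\tau,$$

where $C$ depends only on $t$ and $V$. With $a=\delta/4$, every $S\ge0$ satisfies $S\le a\tau^{-1/2}+a^{-4}\tau^2S^5$. Therefore

$$\frac{\Gamma((H-\sqrt N)^+)}N=\int_{N^{-1/2}}^1S_\tau\,d\tau+\frac{\Gamma((H-N)^+)}N\le\frac\delta2+R_N,$$

where

$$R_N=a^{-4}\int_{N^{-1/2}}^1\tau^2S_\tau^5\,d\tau+\frac{\Gamma((H-N)^+)}N .$$

For $z\ge0$, both $\sum_N N\mathbf 1_{N<z}$ and $\sum_N(z-N)^+$ are at most $z^2$. Applying these bounds to $z=H^+/\tau$ and $z=H^+$ respectively gives $\sum_N\mathbb E R_N\le(Ca^{-4}+1)V$. Hence $\sum_N\mathbb P(R_N\ge\delta/2)<\infty$, as required.

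*Part 2.* Fix an integer $J\ge1$ and let $E_N=\{h>JN\}$. Put $\kappa=-\Psi(-1)>0$. By Lemma 1,

$$\mathbb P(\text{no }\xi_t^i\text{ lies in }E_N)\le\mathbb E\,e^{-\Gamma(\mathbf 1_{E_N})}\le e^{-\kappa N\gamma(E_N)}.$$

Since $\gamma$ is finite and $\gamma(h^2)=\infty$, we have $\sum_N N\gamma(E_N)=\infty$, and so $\sum_N(1-e^{-\kappa N\gamma(E_N)})=\infty$. By the second Borel-Cantelli lemma, almost surely $\max_i h(\xi_t^i)>JN$ for infinitely many $N$. This holds for every $J$.

*Part 3.* Let $X_1=0$ and $F(x,a,u)=au$, with $u$ standard normal. Let $\pi_\theta\equiv\theta$ and $g(x,y)\propto e^{-\cosh(y-x)}$. Let $f\ge0$ be smooth, compactly supported and not identically zero. Take $t=2$, $\theta=1$ and any $\theta'\in(0,1)$.

Write $y$ and $y'$ for the two observations at time $2$, and $u$ for the last entry of the string. Then $L=e^{\cosh(y-u)-\cosh(y'-\theta'u)}$, and

$$\gamma(L^2)=\text{const}\cdot\int e^{\cosh(y-u)-2\cosh(y'-\theta'u)-u^2/2}\,du=\infty .$$

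The function $Lf(x')$ is continuous with compact support in $u$, so it is bounded by some $C$. Thus $0\le b^N_{2,\theta'}(f)\le CN/\max_i l^i$. By part 2, $\liminf_N b^N_{2,\theta'}(f)=0$ almost surely, whereas $b_{2,\theta'}(f)>0$. ∎

## C Proof of Proposition 3

We take suprema over small balls, as in Wald (1949). These suprema, and the infima in $Q_t$, are measurable by continuity and separability.

*The neighborhood.* Since $D_t\ge Q_t$, condition (5) makes $D_t$ integrable. By dominated convergence, the ratio (1) is a continuous function of the input on $B_t$. By induction on $t$, the map $\theta'\mapsto\zeta_t(\theta')$ is therefore defined near $\theta$ and continuous at $\theta$. Choose the neighborhood so that $\zeta_t(\theta')\in B_t$ for all $t\le n$.

For such $\theta'$, (2) holds and $\Lambda Z^p\le\text{const}\cdot D_t^pQ_t^{1-p}$. Proposition 1 thus settles the case without feedback.

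*The induction.* With feedback, suppose that $\zeta_t^N(\theta)\to\zeta_t(\theta)$ and $\zeta_t^N(\theta')\to\zeta_t(\theta')$ almost surely. This is trivial for $t=1$. We show below that $b^N_{t,\theta'}(f)\to b_{t,\theta'}(f)$ almost surely, and the argument also applies with $\theta'=\theta$. Continuity of $\pi$, $F$ and $G$ then gives convergence of both inputs at time $t+1$.

*The test function.* Work with one coordinate of $f$. Take $q_s=\inf_{\zeta\in B_s}g_s^\zeta$, so that $d\gamma=Q_t\,d\nu^t$. Let $\beta=b_{t,\theta'}(f)+\varepsilon$. For a ball $B'\subset B_t$ centered at $\zeta_t(\theta')$, put

$$H=Q_t^{-1}\sup_{\zeta\in B'}\Lambda_t^\zeta\,\big(f(x_t^\zeta)-\beta\big).$$

Then $|H|\le(1+|\beta|)D_t/Q_t$, so $\gamma(|H|^p)<\infty$. As $B'$ shrinks, dominated convergence gives $\gamma(H)\to-\varepsilon\int\Lambda'd\nu^t<0$. Fix $B'$ with $\gamma(H)<0$.

*The comparison.* Define an auxiliary filter that follows the nominal one while $\zeta_s^N(\theta)\in B_s$. From the first $s$ at which this fails, it uses $w_s^j=1/N$ and $k_s^i=i$. The failure is known before the selection at time $s$, so this filter obeys the resampling rule and (6). By Lemma 2 and Borel-Cantelli, its sum $\Gamma(H)$ is almost surely negative for all large $N$.

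Almost surely, for all large $N$, we also have $\zeta_t^N(\theta)\in B_t$ and $\zeta_t^N(\theta')\in B'$. The two filters then agree up to time $t$, and

$$c_t^i=\bar g_1\cdots\bar g_t\;Q_t(\xi_t^i)\big/\Lambda_t^{\zeta_t^N(\theta)}(\xi_t^i).$$

Consequently,

$$\bar g_1\cdots\bar g_t\sum_i l^i\Big(f\big(x_t^{\zeta_t^N(\theta')}(\xi_t^i)\big)-\beta\Big)\le\Gamma(H)<0,$$

that is, $b^N_{t,\theta'}(f)<b_{t,\theta'}(f)+\varepsilon$. Repeating the argument with $-f$, and letting $\varepsilon\downarrow0$ along a sequence, completes the proof. ∎
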